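# Finite-memory error feedback in decentralized learning: the exact high-dimensional tradeoff for Gaussian data above 0.7 bit per component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential error feedback is designed to reach the performance of uncompressed diffusion at a bounded bit rate, but it lets each agent store its compression error as a real vector. We determine what is lost when this register is also finite. The agents observe, in white Gaussian noise, $L$-dimensional models that obey a subspace constraint and drift as a Gaussian random walk. On average, each agent sends $R$ bits per component and iteration, and privately stores $S$ bits per component. Let
$$\Lambda(R,S)=1+\frac{4^{-S}}{4^{R}-1}.$$
Suppose that $R\ge0.7$, or more generally that $2^{-S}\le2^R-2^{-R}$. We prove that, in the slow-drift limit, every strategy has a mean-square deviation at least $\sqrt\Lambda$ times the centralized optimum. This holds in every dimension and on every graph. On any graph that supports diffusion, a finite-memory variant of differential error feedback attains the bound with an overhead in bits per component that vanishes as $L\to\infty$. The converse rests on a new entropy inequality for conditional expectations.

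## I. Introduction

Two devices are commonly used to limit the damage that compression causes in decentralized learning. *Differential quantization* encodes the gap between an iterate and a predictor known to the neighbors [2], [3]. *Error feedback* stores the part that was not transmitted and adds it to the next input; see [4] for a recent use. Nassif, Vlaski, Carpentiero, Matta, and Sayed [1] combine the two in the DEF-ATC diffusion strategy. They conclude that, as the step-size $\mu$ vanishes, the steady-state error has the same leading term as without compression, while the bit rate stays bounded.

A stated aim of [1] is to avoid high-precision quantities in the messages. One such quantity remains inside each agent. The predictors and estimates of DEF-ATC can be recomputed from the messages, but the stored error cannot. In this work, we ask whether that register can also be made finite at no cost. We show that it cannot, and we compute the cost for a Gaussian model.

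The closest algorithmic work is ConEF [5], which compresses the error vector in server-based training. Its convergence bound contains the product of the two compression parameters, and no matching converse is given. Lower bounds under a communication constraint alone are developed in [6], [7] for static estimation, and in [8] for tracking with encoders of unlimited memory. For a memory constraint alone, the work [9] shows that estimating the majority of a random stream needs logarithmically many bits. The recent work [10] bounds the Fisher information that a finite state retains in streaming mean estimation, using entropies of Gaussian-smoothed variables.

Repeatedly requantizing a running sum also arises in cascade source coding [11]. The work [12] shows that distortions accumulate along such a chain, and obtains bounds that meet in the limit of zero distortion. We borrow this accumulation argument.

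To our knowledge, none of these works gives the exact loss at a finite rate with a finite, nonzero memory. The difficulty is that the stored estimate is neither Gaussian nor independent of its error, so the entropy power inequality does not apply to it directly. We prove a replacement that is tight for Gaussian variables. Its proof uses stochastic localization [13] and integral representations of entropy in the spirit of [14], [15]. We do not rely on the theorems of [1].

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Differential entropy $h$ is in nats, and budgets are in bits. For a random vector in $\mathbb R^L$ and $n>0$, we write $\bar h(\cdot\,;n)=h(\cdot)-\frac L2\ln(2\pi en)$, and likewise for conditional entropies.

## II. Problem setup

### A. Learning under subspace constraints

There are $K$ agents, each with a model in $\mathbb R^L$. Let $U$ be a $K\times p$ matrix with orthonormal columns and rows $U_k$. Set $\mathcal U=U\otimes I_L$ and $P=pL$. Consensus corresponds to $U=\mathbb 1_K/\sqrt K$. The network model $w_i^o=\mathrm{col}\{w^o_{k,i}\}$ and the data satisfy
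$$
w_i^o=\mathcal U\theta_i,\qquad \theta_i=\theta_{i-1}+\tau q_i,\qquad y_{k,i}=w^o_{k,i}+x_{k,i}. \tag{1}
$$
Here $\theta_0=0$, and all the $q_i\in\mathbb R^P$ and $x_{k,i}\in\mathbb R^L$ are independent standard Gaussian vectors. Agent $k$ has the risk $\frac12\mathbb E\|y_{k,i}-w\|^2$. For $\tau=0$, this is an instance of the setting of [1].

The drift $\tau$ forces a strategy to keep learning. Without it, a decreasing step-size would give zero error. Performance is measured by the mean-square deviation
$$
\mathrm{MSD}=\limsup_{n\to\infty}\frac1{nK}\sum_{i=1}^n\sum_{k=1}^K\mathbb E\|w^o_{k,i}-w_{k,i}\|^2 .
$$
The centralized Kalman filter is optimal and has $\mathrm{MSD}=\frac PK(\tau+O(\tau^2))$. Uncompressed stochastic gradient descent on the subspace has, to first order, the classical value [18]
$$
\frac PK\Big(\frac\mu2+\frac{\tau^2}{2\mu}\Big). \tag{2}
$$
The first term is due to gradient noise and the second to lag. The choice $\mu=\tau$ recovers the optimum.

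Our algorithm, but not our lower bound, needs the usual condition on the graph.

**Assumption 1 (Combination matrix).** There is a matrix $A=[a_{k\ell}]$, with $a_{k\ell}=0$ unless $\ell$ belongs to the neighborhood $\mathcal N_k$ of agent $k$, such that $AU=U$, $U^\top A=U^\top$, and $A-UU^\top$ has spectral radius below one.

### B. Strategies with finite rate and memory

**Definition 1 ($(R,S)$-strategy).** The agents share a random seed $\omega$, independent of all the $q_i$ and $x_{k,i}$. Agent $k$ has a private register $m_{k,i}$, initially empty. At iteration $i$:

1. Agent $k$ sends a message $p_{k,i}$, computed from $y_{k,i}$, $m_{k,i-1}$, $\omega$, and all earlier messages in the network.
2. It computes $m_{k,i}$ from the same quantities and the messages of iteration $i$.
3. The estimate $w_{k,i}$ is any function of $\omega$, all messages so far, and all current registers.

Each message or register value is a word of a prefix-free binary code, which may depend on $\omega$ and on the messages already sent. With $|\cdot|$ denoting length, we require for every $k$ that
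$$
\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E|p_{k,i}|\le LR,\qquad 
\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E|m_{k,i}|\le LS .
$$

The rules may be nonlinear, time-varying, and dependent on $\tau$. Fixed-length codes are included. Every agent may hear every message, so a lower bound for this class holds on every graph.

Anything that can be computed from the messages is stored for free. Thus, with finite-bit compressors, the strategies of [2], [3] have $S=0$. DEF-ATC keeps a real-valued register, which corresponds to $S=\infty$.

### C. Contributions

For $R>0$ and $0\le S<\infty$, define
$$
a=4^{-R},\quad b=4^{-S},\quad N=\frac1{1-a+ab},\quad D=abN .
$$
We will use the identities
$$
N-1+D=aN,\qquad 1-D=(1-a)N,\qquad \frac1{1-D}=1+\frac{ab}{1-a}=\Lambda(R,S). \tag{3}
$$
The lower bound requires
$$
2^{-S}\le2^R-2^{-R},\qquad\text{equivalently}\qquad DN\le(1-D)^2 . \tag{4}
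$$
Condition (4) holds for every $S\ge0$ when $R\ge0.7$. For smaller rates, it holds when $S$ is large enough. Our results for model (1) are as follows.

- Under (4), no $(R,S)$-strategy has a first-order MSD below $\frac PK\tau\sqrt\Lambda$ (Theorem 1).
- Under Assumption 1, a finite-memory DEF-ATC attains (2) with the gradient-noise term multiplied by $\Lambda$, up to a small overhead in bits (Theorem 2).
- Under both conditions, the two results match as $L\to\infty$ (Corollary 1).

## III. Decentralized algorithmic framework: finite memory

We use subtractively dithered lattice quantizers. There are lattices in $\mathbb R^L$ whose normalized second moments satisfy $G_L\le1/12$ and $2\pi eG_L\to1$ [17]. Set
$$
\varepsilon_L=\tfrac12\log_2(2\pi eG_L)+\frac1L .
$$
Then $\varepsilon_L\le0.255+1/L$ and $\varepsilon_L\to0$.

Given $\alpha\in(0,1)$ and $\sigma^2>0$, scale the lattice so that its Voronoi cell has second moment $\alpha\sigma^2/(1-\alpha)$ per component. Let $Q$ be the nearest-point map, and let $o$ be a fresh dither, uniform on the cell and drawn from $\omega$. Define
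$$
\mathcal C_{\alpha,\sigma^2}(\chi)=(1-\alpha)\big(Q(\chi+o)-o\big),\qquad \mathcal C_{1,\sigma^2}=0 .
$$

**Lemma 1 (Property of the quantizer).** *We have $\mathcal C_{\alpha,\sigma^2}(\chi)=(1-\alpha)\chi+n$. The noise $n$ has zero mean, is independent of $\chi$ and of everything generated earlier, and satisfies $\mathbb E\|n\|^2=L\alpha(1-\alpha)\sigma^2$. If $\mathbb E\|\chi\|^2\le L\sigma^2(1+\epsilon)$ with $\epsilon\ge0$, a prefix-free code depending only on $(\alpha,\sigma^2,o)$ describes the output with at most $\frac12\log_2\frac1\alpha+\varepsilon_L+\epsilon$ expected bits per component.*

*Proof.* See Appendix C. ∎

**Algorithm 1 (Finite-memory DEF-ATC).** Set $\sigma^2=N\mu^2$ and $\gamma=\sqrt\mu$, and start all variables at zero. At iteration $i$, agent $k$ computes
$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu(y_{k,i}-w_{k,i-1})&&\text{(adapt)}\\
\chi_{k,i}&=\psi_{k,i}-\phi_{k,i-1}+z_{k,i-1}\\
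\delta_{k,i}&=\mathcal C_{a,\sigma^2}(\chi_{k,i})&&\text{(broadcast)}\\
z_{k,i}&=\mathcal C_{b,a\sigma^2}(\chi_{k,i}-\delta_{k,i})&&\text{(store)}\\
\phi_{\ell,i}&=\phi_{\ell,i-1}+\Lambda\,\delta_{\ell,i},\quad \ell\in\mathcal N_k&&\text{(reconstruct)}\\
w_{k,i}&=(1-\gamma)\phi_{k,i}+\gamma\sum_{\ell\in\mathcal N_k}a_{k\ell}\phi_{\ell,i}&&\text{(combine).}
\end{aligned}
$$

The algorithm uses only the links of the graph, and its register holds only the codeword for $z_{k,i}$. Its structure is that of [1], with the stored error compressed as in [5]. Both compressors shrink their inputs. The gain $\Lambda>1$, which replaces the damping factor of [1], undoes the combined shrinkage.

## IV. Mean-square-error and bit budget analysis

### A. Lower bound

The main tool compares a vector with its stored estimate after a fresh sample has been added to the latter.

**Lemma 2 (Entropy inequality for a conditional expectation).** *Let $0<D<1$, $N\ge1$, and $DN\le(1-D)^2$. Let $u\in\mathbb R^L$ have a finite second moment, and let $m$ be discrete with $h(u|m)>-\infty$. Put $v=\mathbb E[u|m]$, and let $x$ be standard Gaussian and independent of $(u,m)$. Then*
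$$
(N-1+D)\,\bar h(u;N-1+D)+(1-D)\,\bar h(u|m;D)\le N\,\bar h(v+x;N)+\frac{\mathbb E\|u-v\|^2-LD}{2D}. \tag{5}
$$

*Proof.* See Appendix A. ∎

Every term of (5) vanishes in the limiting case where $m=v$, and $v$ and $u-v$ are independent white Gaussian vectors with variances $N-1$ and $D$. This tightness is what yields an exact constant.

**Theorem 1 (Limit for all strategies).** *Consider model (1) with $0<\tau\le1/2$, and let $(R,S)$ satisfy (4). For every $K$, $L$, and $U$, every $(R,S)$-strategy obeys*
$$
\mathrm{MSD}\ \ge\ \frac PK\cdot\frac{\tau\sqrt\Lambda}{1+3\tau\sqrt\Lambda}. \tag{6}
$$

*Proof.* See Appendix B. ∎

### B. Performance of the algorithm

**Theorem 2 (Mean-square error and bit budgets).** *Consider model (1) under Assumption 1. Fix $R>0$, $S\ge0$, and $C>0$. As $\mu\to0$, uniformly over $0\le\tau\le C\mu$, Algorithm 1 satisfies*
$$
\mathrm{MSD}=\frac PK\Big(\frac{\Lambda\mu}2+\frac{\tau^2}{2\mu}\Big)+O(\mu^{3/2}). \tag{7}
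$$
*Per component, its messages use at most $R+\varepsilon_L+O(\mu^{1/4})$ expected bits, and its registers at most $S+\varepsilon_L+O(\mu^{1/4})$. For $S=0$, no register is used. The implied constants may depend on $A,U,L,R,S,C$.*

*Proof.* See Appendix C. ∎

### C. The tradeoff

Let $\mathcal E_L(\tau)$ be the infimum of $K\cdot\mathrm{MSD}/(P\tau)$ over all $(R,S)$-strategies.

**Corollary 1 (Memory–rate law).** *Under (4) and Assumption 1, and for $R>\varepsilon_L$,*
$$
\sqrt{\Lambda(R,S)}\le\liminf_{\tau\to0}\mathcal E_L(\tau)\le\limsup_{\tau\to0}\mathcal E_L(\tau)\le\sqrt{\Lambda\big(R-\varepsilon_L,\max\{S-\varepsilon_L,0\}\big)} .
$$
*In particular, both limits converge to $\sqrt{\Lambda(R,S)}$ as $L\to\infty$.*

*Proof.* The first inequality is Theorem 1. For the last, run Algorithm 1 with design parameters slightly below $R-\varepsilon_L$ and $S-\varepsilon_L$, using no register if $S\le\varepsilon_L$. Take $\mu=\tau/\sqrt\Lambda$ for these parameters, and use (7) and the continuity of $\Lambda$. ∎

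**Remark 1 (Equal learning rates).** Suppose that a family of $(R,S)$-strategies satisfies $\mathrm{MSD}\le\frac PK\big(\frac{\Lambda'\mu}2+\frac{\tau^2}{2\mu}\big)+o(\mu)$ for each fixed ratio $\tau/\mu$. Under (4), taking $\tau=\sqrt{\Lambda'}\mu$ in (6) gives $\Lambda'\ge\Lambda$. So at the same lag as the uncompressed algorithm, the gradient-noise term studied in [1] grows by at least the factor $\Lambda$. At $R=1$, this factor is $4/3$ without error feedback, $13/12$ with one stored bit, and $49/48$ with two. Each stored bit divides the excess by four.

**Remark 2 (Rate and memory cannot both stay bounded).** Any $(R,S)$-strategy is also an $(R+1,S)$-strategy. The latter pair satisfies (4), and $4^{-(R+S+1)}\le\Lambda(R+1,S)-1\le1/3$. Hence no finite pair attains the uncompressed first-order performance. Moreover, by (6), a relative gap of $O(\tau^\beta)$ with $0<\beta\le1$ requires
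$$R+S\ge\frac\beta2\log_2\frac1\tau-O(1).$$

## V. Conclusion

For Gaussian tracking, uncompressed performance at a bounded bit rate requires an unbounded private memory. Under (4), and in the slow-drift, high-dimensional limit, the cost of a finite memory is exactly the factor $\Lambda(R,S)$ on the gradient-noise term. A simple variant of DEF-ATC attains it. We have not determined the exact tradeoff when (4) fails, which requires $R<0.7$, nor in fixed dimension, where the gap $\varepsilon_L$ remains.

## Appendix A: Proof of Lemma 2

Notation in this appendix is local. The vectors $g,g'$ are standard Gaussian and independent of each other and of everything else.

### 1) A bound on the log-Sobolev deficit

**Lemma 3.** *Let $y$ be bounded and $0<s\le n$. Let $z=y+\sqrt s\,g$ have density $f$. Put $H=-\nabla^2\ln f$, $J=\mathbb E\operatorname{tr}H(z)$, and $B=\mathbb E[H(z)|y]-I/n$. Then $B\preceq(\frac1s-\frac1n)I$, and*
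$$
\delta:=\bar h(z;n)+\frac{nJ-L}2\ \ge\ \frac{ns}4\,\mathbb E\|B\|^2 .
$$

*Proof.* We have $H(z)=I/s-\operatorname{Cov}(y|z)/s^2$. This matrix is bounded, and the first claim follows.

Let $\xi=-\nabla\ln f(z)-z/n$, whose Jacobian is $H-I/n$. Expanding the square gives
$$\delta=\frac n2\mathbb E\|\xi\|^2-\mathrm{KL}\big(f\,\|\,\mathcal N(0,nI)\big).$$
Let $z_r=z+\sqrt r\,g'$ have density $f_r$. The standard identities $\nabla\ln f_r(z_r)=\mathbb E[\nabla\ln f(z)|z_r]$ and $\mathbb E[z|z_r]=z_r+r\nabla\ln f_r(z_r)$ give
$$
-\nabla\ln f_r(z_r)-\frac{z_r}{n+r}=\frac n{n+r}\,\mathbb E[\xi|z_r].
$$
By de Bruijn's identity, the relative entropy is half the integral over $r>0$ of the second moment of this vector. Since $\int_0^\infty n^2(n+r)^{-2}dr=n$, we obtain
$$
\delta=\frac12\int_0^\infty\frac{n^2}{(n+r)^2}\,\mathbb E\big\|\xi-\mathbb E[\xi|z_r]\big\|^2dr .
$$
The standard Gaussian vector $\tilde g=(\sqrt r\,g-\sqrt s\,g')/\sqrt{r+s}$ is independent of $(y,z_r)$. Gaussian integration by parts gives
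$$
\mathbb E\big[(\xi-\mathbb E[\xi|z_r])\,\tilde g^\top\big|\,y\big]=\sqrt{\frac r{r+s}}\,\mathbb E[\xi g^\top|y]=\sqrt{\frac{rs}{r+s}}\,B .
$$
By Bessel's inequality and $s\le n$, we get $\mathbb E\|\xi-\mathbb E[\xi|z_r]\|^2\ge\frac{rs}{r+n}\mathbb E\|B\|^2$. It remains to use $\int_0^\infty n^2r(n+r)^{-3}dr=n/2$. ∎

### 2) Reduction to bounded $u$

Let $(u^j,m^j)$ have the law of $(u,m)$ conditioned on $E_j=\{\|u\|\le j\}$, and let $v^j=\mathbb E[u^j|m^j]$. Put $\pi_j=\mathbb P(E_j^c)$, and let $H_2$ be the binary entropy function. The Gaussian maximum-entropy bound gives
$$
h(u|m)\le H_2(\pi_j)+(1-\pi_j)\,h(u^j|m^j)+\frac{\pi_jL}2\ln\frac{2\pi e\,\mathbb E\|u\|^2}{L\pi_j}.
$$
Hence $\liminf h(u^j|m^j)\ge h(u|m)$. In the same way, $\liminf h(u^j)\ge h(u)$. Also,
$$\mathbb E\|u^j-v^j\|^2\le\mathbb E\big[\|u-v\|^2\,\big|\,E_j\big]\to\mathbb E\|u-v\|^2 .$$
By dominated convergence over the values of $m$, the vector $v^j$ converges to $v$ in law and in second moment. Entropy is upper semicontinuous under such convergence, so $\limsup h(v^j+x)\le h(v+x)$. It therefore suffices to prove (5) for bounded $u$.

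### 3) Localization

Observe $m$ and the process $tu+W_t$, where $W$ is an independent Brownian motion. Let $y_t$ and $C_t$ be the conditional mean and covariance of $u$ at time $t$. Both are bounded and continuous. Moreover, $y_0=v$ and $dy_t=C_t\,d\widetilde W_t$ for a Brownian motion $\widetilde W$ [13].

The error $e(t)=\mathbb E\operatorname{tr}C_t$ satisfies
$$e(0)=\mathbb E\|u-v\|^2,\qquad e'(t)=-\mathbb E\|C_t\|^2,\qquad e(t)\le L/t .$$
The I-MMSE identity [16] gives
$$
\int_0^te=2h\big(u+g/\sqrt t\,\big|\,m\big)+L\ln\frac t{2\pi e}\ \ge\ 2h(u|m)+L\ln\frac t{2\pi e}. \tag{8}
$$
(Inside logarithms, $e$ is Euler's number.) In particular, $\limsup_{t\to\infty}t\,e(t)\ge L$.

Put $c_t=1/(t+1/D)$ and $\Delta_t=C_t/c_t-I$. Then $c\,\mathbb E\|\Delta\|^2=-e'/c-2e+Lc$. Integration by parts gives
$$
\int_0^tc\,\mathbb E\|\Delta\|^2=\frac{e(0)}D-\frac{e(t)}{c_t}-\int_0^te+L\ln(1+Dt).
$$
Insert (8), and let $t\to\infty$ along a sequence on which $t\,e(t)\to L$. The left side is nondecreasing in $t$, so
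$$
\int_0^\infty c\,\mathbb E\|\Delta\|^2\,dt\le\frac{e(0)-LD}D-2\bar h(u|m;D). \tag{9}
$$

### 4) Interpolation

Fix a small $\epsilon>0$ such that $\kappa:=(1-\epsilon)/D-1>0$. Define
$$
s_t=\epsilon+(1+\kappa)c_t,\qquad n_t=N-1+D-c_t+s_t,\qquad \Psi(t)=n_t\,\bar h\big(y_t+\sqrt{s_t}\,g;\,n_t\big).
$$
Then $s_t\le n_t$ and $c_t/s_t\le D$. Since $c'=-c^2$, we have $s'=-(1+\kappa)c^2$ and $n'=-\kappa c^2$. At the endpoints,
$$
\Psi(0)=N\bar h(v+x;N),\qquad \Psi(\infty)=n_\infty\,\bar h(u+\sqrt\epsilon\,g;n_\infty)\ge n_\infty\,\bar h(u;n_\infty), \tag{10}
$$
where $n_\infty=N-1+D+\epsilon$.

Let $H,J,B,\delta$ be as in Lemma 3 for $(y_t,s_t,n_t)$, and write $z_t=y_t+\sqrt{s_t}\,g$. Apply Itô's formula to the Gaussian kernel centered at $y_t$, and integrate by parts twice. This gives
$$
\frac d{dt}h(z_t)=\frac12\mathbb E\operatorname{tr}\big[(C_t^2+s_t'I)H(z_t)\big]=\frac{c^2}2\Big(\mathbb E\operatorname{tr}\big[(2\Delta+\Delta^2)(B+I/n)\big]-\kappa J\Big).
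$$
Differentiation under the integral is justified because $y_t$ and $C_t$ are bounded and $s_t\ge\epsilon$. The second equality uses the independence of $g$ and $(y_t,C_t)$. It follows that
$$
\Psi'=-\kappa c^2\delta+\frac{nc^2}2\,\mathbb E\operatorname{tr}\big[(2\Delta+\Delta^2)B\big]+\frac12\big(\mathbb E\|C\|^2-Lc^2\big).
$$
By Young's inequality and the upper bound on $B$,
$$
n\operatorname{tr}(\Delta B)\le\frac{\kappa ns}4\|B\|^2+\frac n{\kappa s}\|\Delta\|^2,\qquad \frac n2\operatorname{tr}(\Delta^2B)\le\frac{n-s}{2s}\|\Delta\|^2 .
$$
Lemma 3 shows that the term $-\kappa c^2\delta$ absorbs the term in $\|B\|^2$. Therefore
$$
\Psi'\le\frac c2\cdot\frac cs\Big(\frac{2n}\kappa+n-s\Big)\mathbb E\|\Delta\|^2+\frac12\big(\mathbb E\|C\|^2-Lc^2\big).
$$
The quantity $2n/\kappa+n-s$ is affine in $c$ with slope $1$, so it is largest at $c=D$. Hence
$$
\frac cs\Big(\frac{2n}\kappa+n-s\Big)\le D\Big(\frac{2N}\kappa+N-1\Big).
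$$
At $\epsilon=0$, the hypothesis $DN\le(1-D)^2$ bounds the right side by
$$
DN\,\frac{1+D}{1-D}-D\le1-D-D^2<1-D .
$$
So it is at most $1-D$ for all small $\epsilon$. Now integrate over $t$, using (9), $\int\mathbb E\|C\|^2=e(0)$, and $\int c^2=D$:
$$
\Psi(\infty)-\Psi(0)\le\frac{e(0)-LD}{2D}-(1-D)\,\bar h(u|m;D).
$$
Substituting (10) and letting $\epsilon\to0$ proves (5). ∎

## Appendix B: Proof of Theorem 1

### 1) The statistic that an agent retains

Let $\mathcal W_i$ be the $\sigma$-field generated by $\omega$, the whole sequence $(\theta_j)$, and all messages up to iteration $i$. Write $x_k=(x_{k,j})_{j\ge1}$.

Once $\omega$, $(\theta_j)$, and the earlier messages are fixed, the message of agent $k$ depends only on $x_k$. The event that the messages take given values is thus an intersection of $K$ events, one for each $x_k$. Hence $x_1,\dots,x_K$ are conditionally independent given $\mathcal W_i$.

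Fix $\rho\in(0,1)$. Starting from $t_{k,0}=v_{k,0}=0$, define
$$
t_{k,i}=\rho\,t_{k,i-1}+x_{k,i},\qquad v_{k,i}=\mathbb E[t_{k,i}|\mathcal W_i,m_{k,i}],\qquad u_{k,i}=\rho\,v_{k,i-1}+x_{k,i}.
$$
By conditional independence,
$$
v_{k,i}=\mathbb E\big[t_{k,i}\,\big|\,\mathcal W_i,m_{k,i},(x_\ell)_{\ell\ne k}\big]. \tag{11}
$$
Adding $x_{k,i+1}$ to the conditioning in (11) does not change the expectation. The enlarged $\sigma$-field determines $\mathcal W_{i+1}$ and $m_{k,i+1}$. The tower property therefore gives $v_{k,i}=\mathbb E[u_{k,i}|\mathcal W_i,m_{k,i}]$ for all $i\ge1$.

Drop the index $k$, and put $d_i=\mathbb E\|u_i-v_i\|^2$. Then
$$
\mathbb E\|v_i\|^2=\rho^2\,\mathbb E\|v_{i-1}\|^2+L-d_i . \tag{12}
$$

### 2) The loss per iteration

Define
$$h_i^0=h(u_i|\mathcal W_{i-1}),\qquad h_i^1=h(u_i|\mathcal W_i),\qquad h_i^2=h(u_i|\mathcal W_i,m_i).$$
The sequence $h_i^0$ is bounded: it lies between $\frac L2\ln(2\pi e)$ and $\frac L2\ln\frac{2\pi e}{1-\rho^2}$.

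Given $\mathcal W_{i-1}$, the other agents' messages at iteration $i$ are independent of $(u_i,p_i)$. The entropy of a prefix-free codeword is at most its expected length. Consequently,
$$
h_i^0-h_i^1\le\mathbb E|p_i|\ln2,\qquad h_i^1-h_i^2\le\mathbb E|m_i|\ln2 . \tag{13}
$$
In particular, all three entropies are finite.

Apply Lemma 2 to $(\rho u_i,m_i)$ conditionally on $\mathcal W_i$, with $x=x_{i+1}$, and average. Here $\rho v_i+x_{i+1}=u_{i+1}$. Divide by $N$, and use (3), $D=abN$, and $\rho^2d_i\le d_i$. The result is
$$
\frac{d_i-LD}{2DN}\ge ah_i^1+(1-a)h_i^2-h_{i+1}^0+L\ln\rho+L\big(R+(1-a)S\big)\ln2 .
$$
By (13),
$$
ah_i^1+(1-a)h_i^2\ge h_i^0-\big(\mathbb E|p_i|+(1-a)\mathbb E|m_i|\big)\ln2 .
$$
Now average over $i$. The terms $h_i^0-h_{i+1}^0$ telescope, and the budgets cancel the lengths. Since $DN\le1$,
$$
\liminf_{n\to\infty}\frac1n\sum_{i\le n}d_i\ge L\big(D-2\ln(1/\rho)\big).
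$$
Together with (12), this gives, for every agent,
$$
\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E\|v_{k,i}\|^2\le L\,\frac{1/\Lambda+2\ln(1/\rho)}{1-\rho^2}. \tag{14}
$$

### 3) From the retained statistic to the MSD

This step is a van Trees argument [19], which we give directly. We may assume that the estimates have finite second moments. Fix $n$, and put $c_0=0$ and $c_j=\rho^{n-j}$ for $1\le j\le n$. Define
$$
T_n=\sum_kU_k^\top\otimes t_{k,n},\qquad V_n=\sum_kU_k^\top\otimes v_{k,n},\qquad Q_n=\frac1\tau\sum_{j=1}^n(c_j-c_{j-1})q_j .
$$
For $j\le n$, the data vector $y_j=\mathrm{col}\{y_{k,j}\}$ satisfies
$$\mathbb E[y_jT_n^\top]=c_j\,\mathcal U=\mathbb E[y_jQ_n^\top].$$
These vectors are jointly Gaussian. Hence $Q_n-T_n$ is independent of $(\omega,y_1,\dots,y_n)$, and so of the estimate $w_n=\mathrm{col}\{w_{k,n}\}$. Also, $\mathbb E[\theta_n^\top(Q_n-T_n)]=P$.

Let $\tilde\theta_n=\theta_n-\mathcal U^\top w_n$. For every $k$, this vector is measurable with respect to the conditioning in (11) at time $n$. Therefore
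$$
P=\mathbb E\big[\tilde\theta_n^\top(Q_n-T_n)\big]=\mathbb E\big[\tilde\theta_n^\top(Q_n-V_n)\big]. \tag{15}
$$
Since $Q_n$ is $\mathcal W_0$-measurable, $\mathbb E[Q_n^\top V_n]=\mathbb E[Q_n^\top T_n]=0$. For $k\ne\ell$, two uses of (11) give
$$\mathbb E[v_{k,n}^\top v_{\ell,n}]=\mathbb E[t_{k,n}^\top v_{\ell,n}]=\mathbb E[t_{k,n}^\top t_{\ell,n}]=0 .$$
Thus
$$
\mathbb E\|Q_n-V_n\|^2=\mathbb E\|Q_n\|^2+\sum_k\|U_k\|^2\,\mathbb E\|v_{k,n}\|^2 .
$$
Here $\sum_k\|U_k\|^2=p$, and $\mathbb E\|Q_n\|^2\to P\nu/\tau^2$ with $\nu=(1-\rho)/(1+\rho)$.

Average (15) over $n$ and apply the Cauchy–Schwarz inequality. Using (14) and $\|\tilde\theta_n\|\le\|w_n^o-w_n\|$, we obtain
$$
\frac P{K\cdot\mathrm{MSD}}\le\frac\nu{\tau^2}+\frac{(1+\nu)^2}{4\nu\Lambda}+\frac{2\ln(1/\rho)}{1-\rho^2}.
$$
Choose $\nu=\tau/(2\sqrt\Lambda)\le1/4$. The first two terms sum to at most $1/(\tau\sqrt\Lambda)+9/16$. The last is at most $1/\rho\le5/3$. This proves (6). ∎

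## Appendix C: Proofs of Lemma 1 and Theorem 2

### 1) The quantizer

The case $\alpha=1$ is trivial. Otherwise, let $Y=Q(\chi+o)-o$. The error $Y-\chi$ is uniform on the cell and independent of the input and of the past [17]. This gives the claims about $n$.

Let $f$ be the centered white Gaussian density with variance $\sigma^2/(1-\alpha)$. Given $o$, use a Shannon code for the probabilities $f(Y)/Z(o)$ on the shifted lattice, where $Z(o)$ is the normalizing sum. We have $\mathbb EZ(o)=1/\mathrm{vol}$, where the cell volume satisfies
$$\mathrm{vol}^{2/L}=\frac{\alpha\sigma^2}{(1-\alpha)G_L}.$$
By Jensen's inequality, the expected length is at most $1-\mathbb E\log_2f(Y)-\log_2\mathrm{vol}$. Substituting $\mathbb E\|Y\|^2\le L(1+\epsilon)\sigma^2/(1-\alpha)$ proves Lemma 1. ∎

### 2) Network recursions

Stack the variables over the agents. Let $n_i$ and $n_i'$ be the noises of the two quantizers, and put $\lambda=a(1-b)=1-1/N$. Then
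$$
\delta_i=(1-a)\chi_i+n_i,\qquad z_i=\lambda\chi_i-(1-b)n_i+n_i' . \tag{16}
$$
Since $\Lambda(1-a)+\lambda=1$, we obtain
$$
\phi_i+z_i=\psi_i+z_{i-1}+e_i,\qquad e_i=\frac b{1-a}\,n_i+n_i' .
$$
By Lemma 1,
$$
\mathbb E\|e_{k,i}\|^2=L\sigma^2\Big(\frac{ab^2}{1-a}+ab(1-b)\Big)=L(\Lambda-1)\mu^2 .
$$
Define
$$\mathcal A'=\big((1-\gamma)I+\gamma A\big)\otimes I_L,\quad \mathcal B=(1-\mu)\mathcal A',\quad \tilde\phi_i=w_i^o-\phi_i,\quad \xi_i=\tilde\phi_i-z_i .$$
The change of variable $\xi_i$ follows [1]. Direct substitution gives $w_i^o-w_i=\mathcal A'\tilde\phi_i$ and
$$
\xi_i=\mathcal B\xi_{i-1}-(I-\mathcal B)z_{i-1}+\nu_i,\qquad \nu_i=(1-\mu)\tau\,\mathcal Uq_i-\mu x_i-e_i, \tag{17}
$$
$$
\chi_i=z_{i-1}+\mu x_i+g_i,\qquad g_i=(I-\mathcal B)\tilde\phi_{i-1}+\mu\tau\,\mathcal Uq_i . \tag{18}
$$
The $\nu_i$ are independent, with zero mean and second moment $O(\mu^2)$.

### 3) Mean-square error

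Let $\Pi=\mathcal U\mathcal U^\top$, so that $\mathcal B\Pi=\Pi\mathcal B=(1-\mu)\Pi$. By Assumption 1, $A-UU^\top$ is a contraction in some induced norm. Hence $\|\mathcal B^j(I-\Pi)\|=O((1-c\gamma)^j)$ for some $c>0$. Also, $\|I-\mathcal B\|=O(\gamma)$. Splitting along $\Pi$ and $I-\Pi$ gives
$$
\sum_{j\ge0}\|(I-\mathcal B)\mathcal B^j\|=O(1),\qquad \sum_{j\ge0}\|(I-\mathcal B)\mathcal B^j\|^2=O(\gamma). \tag{19}
$$
Write $\|\cdot\|_2$ for the root mean square. Put $\xi_i^\circ=\sum_{j<i}\mathcal B^j\nu_{i-j}$ and $Z_n=\max_{i\le n}\|z_i\|_2<\infty$. For $i\le n$, equations (17)–(19) give
$$
\|\tilde\phi_i-\xi_i^\circ\|_2=O(Z_n),\qquad \|g_i\|_2=O(\mu\sqrt\gamma+\gamma Z_n).
$$
Then (16) and (18) give $Z_n\le(\lambda+O(\gamma))Z_n+O(\mu)$. Since $\lambda<1$, for small $\mu$ we have, uniformly in time,
$$
Z_n=O(\mu),\qquad \|g_i\|_2=O(\mu^{5/4}).
$$
The noises of different agents are independent, so
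$$
\mathbb E\|\Pi\xi_i^\circ\|^2\uparrow P\,\frac{(1-\mu)^2\tau^2+\Lambda\mu^2}{2\mu-\mu^2},\qquad \mathbb E\|(I-\Pi)\xi_i^\circ\|^2=O(\mu^2/\gamma).
$$
In particular, $\|\tilde\phi_i\|_2=O(\sqrt\mu)$. Since $\mathcal A'=I+O(\sqrt\mu)$, we get $\|w_i^o-w_i-\xi_i^\circ\|_2=O(\mu)$. This proves (7).

### 4) Bit budgets

By (16) and (18), with $\chi_0=n_0=n_0'=0$,
$$
\chi_{k,i}=\lambda\chi_{k,i-1}+\big[\mu x_{k,i}-(1-b)n_{k,i-1}+n'_{k,i-1}\big]+g_{k,i}.
$$
The bracketed terms are uncorrelated over time. Their second moment is at most
$$L\mu^2+L\lambda(1-\lambda)\sigma^2=L(1-\lambda^2)\sigma^2 .$$
Hence $\mathbb E\|\chi_{k,i}\|^2\le L\sigma^2(1+O(\mu^{1/4}))$. The input of the second quantizer then satisfies
$$
\mathbb E\|\chi_{k,i}-\delta_{k,i}\|^2=a^2\,\mathbb E\|\chi_{k,i}\|^2+La(1-a)\sigma^2\le La\sigma^2\big(1+O(\mu^{1/4})\big).
$$
Applying Lemma 1 to each quantizer gives the two budgets. ∎
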